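# A Short Proof of the Backward Invariants of Forward-backward Algorithms

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we give a short proof of the backward invariants theorem of Azuma, Shimbo, and Matsumoto. The theorem says that a certain pairing of forward and backward variables has the same total on every antichain cutset of a computation graph. It justifies the backward pass of the forward-backward algorithm, the inside-outside algorithm, and back propagation. Our proof rests on one identity: the part of the graph at or below a cutset has the same total whether we remove the cutset or remove the sources. The proof uses no induction on the graph, no sequence of intermediate cutsets, no expansion into a sum over paths, and no auxiliary network. A substitution then extends the theorem to dual numbers over every commutative semiring.

**Keywords:** forward-backward algorithm, back propagation, semiring, antichain cutset, double counting

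## 1. Introduction

In this paper, we simplify the proof that forward-backward algorithms are correct on computation graphs over commutative semirings. Our target is the main result on these algorithms in Azuma et al. (2017), namely their Theorem 3 (Backward Invariants). It attaches a value to every node and arc, and it asserts that these values have the same sum over all antichain cutsets. The sum over the sinks is what a forward pass computes, and the sum over the sources is what a backward pass computes.

Earlier studies prove identities of this kind in three ways. The first moves a cut through the graph one operation at a time. Azuma et al. (2017) follow this route. It is familiar in automatic differentiation (Griewank and Walther, 2008), and Liang et al. (2026, Theorem 1) give a recent compact version for inputs and outputs. The second expands derivatives into sums over paths (Bauer, 1974) and splits each path at a blocking set (Parmas, 2018, Theorem 1). The third treats the values as a network flow (Ford and Fulkerson, 1962). Tanaka et al. (2020, Theorems 1 and 2) take this view to obtain conservation laws for real neural networks with homogeneous activations. Back propagation over semirings has also been studied by Du et al. (2023), van den Berg et al. (2024), and Maene and De Raedt (2025). For the full statement, with semiring values and arbitrary cutsets of nodes and arcs, the original proof is the only written one that we know.

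Our approach is closest to the third, and it borrows two ideas. One is the conservation law at a single node. It appears inside the proof of Lemma 10 of Azuma et al. (2017), and it is related to the reciprocity of a network and its transpose (Tellegen, 1952; Beaufays and Wan, 1994). The other is to add conservation laws over one side of a cut, as Ford and Fulkerson do.

Our contribution is twofold. First, we reduce the passage from single nodes to arbitrary cutsets to the identity

$$F(B\setminus C)=F(B\setminus \operatorname{src}(G)). \tag{1}$$

Here $C$ is the cutset, $B$ is the set of nodes and arcs at or below it, and $F$ is the total value of a set. The whole argument is in Appendix B, after a translation of notation in Appendix A. It uses no lemma of Azuma et al. Second, we deduce the cutset invariance over non-cancellative semirings, which their formulation excludes.

Section 2 fixes the model of computation. Section 3.1 states the theorem, Section 3.2 compares the proofs, and Section 3.3 treats non-cancellative semirings. Section 4 concludes.

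## 2. Forward Algorithms

The setting is that of Azuma et al. (2017), in slightly lighter notation.

### 2.1 Computation Graph and Forward Variable

Let $G=(V,E)$ be a finite directed acyclic graph. Parallel arcs and isolated nodes are allowed. An arc $e$ runs from $\operatorname{tail}(e)$ to $\operatorname{head}(e)$. We write $E^-(v)$ and $E^+(v)$ for the sets of arcs entering and leaving $v$. The sources, $\operatorname{src}(G)$, are the nodes with $E^-(v)=\emptyset$. The sinks, $\operatorname{snk}(G)$, are the nodes with $E^+(v)=\emptyset$.

All semirings are commutative and have an identity $1$ and an absorbing zero $0$. A semiring or semimodule is *cancellative* if $a+b=a+c$ implies $b=c$.

**Definition 1 (Computation Graph and Forward Variable).** A *computation graph* $(G,\operatorname{op},R,\xi)$ consists of $G$, a label $\operatorname{op}(v)\in\{+,\cdot\}$ on each non-source node, a semiring $R$, and a map $\xi\colon\operatorname{src}(G)\to R$. Its *forward variable* is the unique map $\alpha\colon V\cup E\to R$ satisfying

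$$
\alpha(e)=\alpha(\operatorname{tail}(e)),\qquad
\alpha(v)=\begin{cases}
\xi(v) & \text{if } v\in\operatorname{src}(G),\\
\sum_{e\in E^-(v)}\alpha(e) & \text{if } \operatorname{op}(v)=+,\\
\prod_{e\in E^-(v)}\alpha(e) & \text{if } \operatorname{op}(v)=\cdot\,.
\end{cases} \tag{2}
$$

### 2.2 Tensor Product and Dual Numbers

The original theorem is stated over a tensor product. This subsection identifies that product with the dual numbers.

Let $S$ be a cancellative semiring. Let $A$ be a commutative unital associative *$S$-semialgebra* (Hebisch and Weinert, 1998). This means that $A$ is a semiring and an $S$-semimodule with a basis $U$, such that $(\sigma u)(\tau u')=(\sigma\tau)(uu')$ for $\sigma,\tau\in S$ and $u,u'\in U$. Let $\mathrm{BC}^1_S$ be the $S$-semialgebra with basis $\hat e_0,\hat e_1$ in which $\hat e_0$ is the identity and $\hat e_1^2=0$.

**Definition 2 (Tensor Product; cf. Golan, 1999, Chapter 16).** The $S$-semimodule $A\otimes_S\mathrm{BC}^1_S$ is generated by the values of a bilinear map $\otimes$ on $A\times\mathrm{BC}^1_S$. Every bilinear map from $A\times\mathrm{BC}^1_S$ to a cancellative $S$-semimodule factors linearly through $\otimes$. Multiplication is the bilinear operation with

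$$(u\otimes\hat e_i)(u'\otimes\hat e_j)=uu'\otimes\hat e_i\hat e_j\qquad(u,u'\in U).$$

**Lemma 1 (Dual Numbers).** The semiring $A$ is cancellative. Every $x\in A\otimes_S\mathrm{BC}^1_S$ has a unique expression $x_0\otimes\hat e_0+x_1\otimes\hat e_1$ with $x_0,x_1\in A$. Addition is componentwise, and

$$(xy)_0=x_0y_0,\qquad (xy)_1=x_0y_1+x_1y_0. \tag{3}$$

The proof is in Appendix A. From now on we write $x=x_0+x_1\varepsilon$ and calculate in the dual numbers $A[\varepsilon]$, where $\varepsilon^2=0$. The *zeroth* and *first projections* are $\mathsf P_0(x)=x_0$ and $\mathsf P_1(x)=x_1$.

## 3. Forward-backward Algorithms

### 3.1 Backward Invariants

Fix a computation graph $(G,\operatorname{op},A\otimes_S\mathrm{BC}^1_S,\xi)$, and write $\alpha(t)=\alpha_0(t)+\alpha_1(t)\varepsilon$.

**Definition 3 (Backward Variable).** For an arc $e$ with head $v$, put

$$
w(e)=\begin{cases}
1 & \text{if } \operatorname{op}(v)=+,\\
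\prod_{e'\in E^-(v)\setminus\{e\}}\alpha_0(e') & \text{if } \operatorname{op}(v)=\cdot\,.
\end{cases}
$$

The *backward variable* is the unique map $\beta\colon V\cup E\to A$ satisfying

$$
\beta(e)=w(e)\,\beta(\operatorname{head}(e)),\qquad
\beta(v)=\begin{cases}
1 & \text{if } v\in\operatorname{snk}(G),\\
\sum_{e\in E^+(v)}\beta(e) & \text{otherwise.}
\end{cases} \tag{4}
$$

**Definition 4 (Antichain Cutset; Rival and Zaguia, 1985).** Give $V\cup E$ the partial order generated by $\operatorname{tail}(e)<e<\operatorname{head}(e)$. An *antichain cutset* is a set of pairwise incomparable elements that meets every maximal chain.

For $X\subseteq V\cup E$, put

$$F(X)=\sum_{t\in X}\alpha_1(t)\,\beta(t),$$

and abbreviate $F(\{t\})$ to $F(t)$.

**Theorem 1 (Backward Invariants; Azuma et al., 2017, Theorem 3).** Any two antichain cutsets $C$ and $C'$ satisfy

$$\sum_{c\in C}\mathsf P_1(\alpha(c))\,\beta(c)=\sum_{c\in C'}\mathsf P_1(\alpha(c))\,\beta(c). \tag{5}$$

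In particular,

$$\mathsf P_1\Bigl(\sum_{v\in\operatorname{snk}(G)}\alpha(v)\Bigr)=\sum_{v\in\operatorname{src}(G)}\mathsf P_1(\xi(v))\,\beta(v). \tag{6}$$

The proof is in Appendix B. Its idea is to advance everything strictly below $C$ by one step, all at once. Nodes are replaced by their outgoing arcs, and arcs by their heads. This preserves $F$ and turns $B\setminus C$ into $B\setminus\operatorname{src}(G)$, which is (1).

By Lemma 1, $\mathsf P_0$ preserves sums and products, so $\alpha_0$ is the forward variable of $(G,\operatorname{op},A,\mathsf P_0\circ\xi)$. Hence (6) shows that one forward pass and one backward pass over $A$ give both components of $\sum_{v\in\operatorname{snk}(G)}\alpha(v)$. This is the correctness of the forward-backward algorithm.

**Example 1 (A Cutset with a Node and an Arc).** Take sources $x,y$, a product node $m$, and a sum node $z$. The arcs are $e_1\colon x\to m$, $e_2\colon y\to m$, $e_3\colon m\to z$, and $e_4\colon x\to z$. Over $\mathbb R[\varepsilon]$, let $\xi(x)=2+\varepsilon$ and $\xi(y)=3+5\varepsilon$.

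| $t$ | $x$ | $y$ | $e_1$ | $e_2$ | $e_4$ | $m$ | $e_3$ | $z$ |
|---|---|---|---|---|---|---|---|---|
| $\alpha_1(t)$ | 1 | 5 | 1 | 5 | 1 | 13 | 13 | 14 |
| $\beta(t)$ | 4 | 2 | 3 | 2 | 1 | 1 | 1 | 1 |
| $F(t)$ | 4 | 10 | 3 | 10 | 1 | 13 | 13 | 14 |

For $C=\{e_4,m\}$, the set $B\setminus C=\{x,y,e_1,e_2\}$ advances to $B\setminus\operatorname{src}(G)=\{e_1,e_2,e_4,m\}$. Both sets have total $27$. Their complements in $B$, namely $C$ and $\{x,y\}$, both have total $14$.

### 3.2 Comparison with Other Proofs

All of the proofs use the product rule at a node. They differ in what else is needed to reach an arbitrary antichain cutset.

*Moving a cut.* Induction along one evaluation order proves (6), but it visits only the cutsets of that order. To obtain (5), Azuma et al. show that every cutset other than the sinks admits a move, that the move yields another antichain cutset, and that the moves end at the sinks. This is the order-theoretic work in their Lemma 10 and Theorem 3. Our proof constructs no intermediate cutset and needs none of these facts.

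*Summing over paths.* This method uses, as we do, the fact that a source-to-sink path meets $C$ exactly once. It also needs an induction expanding $\alpha_1$ over paths from the sources, an induction expanding $\beta$ over paths to the sinks, and a bijection joining the two kinds of paths. We replace these three steps by one regrouping of a sum and one cancellation. The cancellation, which the path method avoids, is supplied by the hypothesis of the theorem.

*Applying the flow-cut lemma.* The classical lemma concerns the signed net flow across a partition of the nodes. To invoke it here, one embeds $A$ in a group, splits nodes into arcs, and adds a common source and sink. One then constructs a partition whose forward arcs correspond to $C$ and which has no backward arc. Our proof keeps the summation behind that lemma but needs neither the signs nor the new network, because (1) counts nodes and arcs together.

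Our argument does not conceal an evaluation order. In fact, it proves (6) on any finite directed graph, even one with cycles, for any maps $\alpha,\beta$ satisfying (2) and (4). For $C=\operatorname{snk}(G)$ and $B=V\cup E$, the conditions (8) in Appendix B hold trivially, and Steps 1 and 3 there apply unchanged. Over the reals, this is the known adjoint identity for fixed points (cf. Christianson, 1994).

### 3.3 Non-cancellative Semirings

For any semiring $R$, the pairs $x_0+x_1\varepsilon$ with componentwise addition and multiplication (3) form a semiring $R[\varepsilon]$. Definition 3 makes sense over it.

**Corollary 1.** Equations (5) and (6) hold for every computation graph $(G,\operatorname{op},R[\varepsilon],\xi)$, where $R$ is any commutative semiring.

*Proof.* Let $A=S$ be the polynomial semiring over the non-negative integers in indeterminates $X_s,Y_s$ for $s\in\operatorname{src}(G)$. It is cancellative, so Theorem 1 applies to the source values $X_s+Y_s\varepsilon$. Let $h\colon A\to R$ be the homomorphism with $h(X_s)=\mathsf P_0(\xi(s))$ and $h(Y_s)=\mathsf P_1(\xi(s))$. Applied componentwise, $h$ commutes with every operation in Definitions 1 and 3. By uniqueness, it sends the polynomial forward and backward variables to those of $\xi$. Now apply $h$ to (5) and (6). ∎

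This covers, for example, the Boolean and max-plus semirings.

## 4. Conclusion

We have proved the backward invariants theorem at full strength from identity (1). The proof consists of (i) a conservation law at each node, (ii) the observation that a source-to-sink path crosses an antichain cutset once, and (iii) one summation over the part of the graph below the cutset. The lattice of antichain cutsets remains useful for scheduling and checkpointing, but the invariance itself does not depend on it.

## Appendix A. Proof of Lemma 1

Addition in $A$ is coordinatewise in the basis $U$, and $S$ is cancellative. Hence $A$ is cancellative.

By bilinearity,

$$a\otimes(\sigma_0\hat e_0+\sigma_1\hat e_1)=\sigma_0a\otimes\hat e_0+\sigma_1a\otimes\hat e_1,$$

and expressions of the form $x_0\otimes\hat e_0+x_1\otimes\hat e_1$ are added and scaled componentwise. So every element has this form.

For $i=0,1$, the bilinear map $(a,\sigma_0\hat e_0+\sigma_1\hat e_1)\mapsto\sigma_ia$ takes values in the cancellative semimodule $A$. It therefore induces a linear map, which sends $x_0\otimes\hat e_0+x_1\otimes\hat e_1$ to $x_i$. This proves uniqueness. In particular, the elements $u\otimes\hat e_i$ form a basis.

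Finally, both sides of each equation in (3) are bilinear in $(x,y)$, and they agree on this basis by Definition 2. ∎

## Appendix B. Proof of Theorem 1

Fix an antichain cutset $C$, and put

$$B=\{t\in V\cup E\mid t\le c\text{ for some }c\in C\},\qquad D=B\setminus C.$$

**1) At a node.** We have

$$F(v)=F(E^+(v))\ \ \text{if } v\notin\operatorname{snk}(G),\qquad F(v)=F(E^-(v))\ \ \text{if } v\notin\operatorname{src}(G). \tag{7}$$

The first equation holds because every arc leaving $v$ carries $\alpha_1(v)$, and the backward values of these arcs add up to $\beta(v)$. For the second, note that

$$\alpha_1(v)=\sum_{e\in E^-(v)}\alpha_1(e)\,w(e).$$

At a sum node, this is componentwise addition. At a product node, the right side is the coefficient of $\varepsilon$ in $\prod_{e\in E^-(v)}(\alpha_0(e)+\alpha_1(e)\varepsilon)$. Multiply by $\beta(v)$ and use $w(e)\beta(v)=\beta(e)$.

**2) Along a path.** The nodes and arcs of a source-to-sink path form a maximal chain, so they include some $c\in C$. Since $C$ is an antichain, the elements before $c$ lie in $D$, and those after $c$ lie outside $B$. Thus the path starts in $B$, and an element of the path lies in $D$ exactly when it has a next element and that element lies in $B$. Every node and arc is on such a path, so

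$$
\begin{gathered}
\operatorname{src}(G)\subseteq B,\qquad \operatorname{snk}(G)\cap D=\emptyset,\\
\operatorname{tail}(e)\in D\iff e\in B,\qquad e\in D\iff\operatorname{head}(e)\in B.
\end{gathered} \tag{8}
$$

**3) Summation.** By (8), the arcs in $B$ are exactly the arcs leaving the nodes of $D$, and none of these nodes is a sink. Likewise, the arcs in $D$ are exactly the arcs entering the non-source nodes of $B$. Summing (7) over these two sets of nodes gives

$$F(D\cap V)=F(B\cap E),\qquad F(D\cap E)=F\bigl((B\cap V)\setminus\operatorname{src}(G)\bigr).$$

Adding the two equations gives $F(D)=F(B\setminus\operatorname{src}(G))$, which is (1). Therefore

$$F(C)+F(D)=F(B)=F(\operatorname{src}(G))+F(D).$$

Since $A$ is cancellative, $F(C)=F(\operatorname{src}(G))$. The right side does not depend on $C$, which proves (5).

The sinks are the maximal elements of the finite poset $V\cup E$, so they form an antichain cutset. Taking $C=\operatorname{snk}(G)$ gives (6), because $\beta=1$ on the sinks and $\alpha=\xi$ on the sources. ∎

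## References

A. Azuma, M. Shimbo, and Y. Matsumoto. An algebraic formalization of forward and forward-backward algorithms. arXiv:1702.06941, 2017.

F. L. Bauer. Computational graphs and rounding error. *SIAM Journal on Numerical Analysis*, 11(1):87–96, 1974.

F. Beaufays and E. A. Wan. Relating real-time backpropagation and backpropagation-through-time: An application of flow graph interreciprocity. *Neural Computation*, 6(2):296–306, 1994.

B. van den Berg, T. Schrijvers, J. McKinna, and A. Vandenbroucke. Forward- or reverse-mode automatic differentiation: What's the difference? *Science of Computer Programming*, 231, 2024.

B. Christianson. Reverse accumulation and attractive fixed points. *Optimization Methods and Software*, 3(4):311–326, 1994.

K. Du, L. Torroba Hennigen, N. Stoehr, A. Warstadt, and R. Cotterell. Generalizing backpropagation for gradient-based interpretability. In *ACL*, 2023. arXiv:2307.03056.

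L. R. Ford and D. R. Fulkerson. *Flows in Networks*. Princeton University Press, 1962.

J. S. Golan. *Semirings and their Applications*. Kluwer, 1999.

A. Griewank and A. Walther. *Evaluating Derivatives*. SIAM, second edition, 2008.

U. Hebisch and H. J. Weinert. *Semirings: Algebraic Theory and Applications in Computer Science*. World Scientific, 1998.

C. Liang, D. Wu, D. Yang, Z. Liang, Y. Zhang, S. Xiong, and H. Wang. DeltaTrace: Efficient signed attribution for reasoning language models. arXiv:2610.25877, 2026.

J. Maene and L. De Raedt. The gradient of algebraic model counting. In *AAAI*, 2025. arXiv:2502.18406.

P. Parmas. Total stochastic gradient algorithms and applications in reinforcement learning. In *NeurIPS*, 2018. arXiv:1902.01722.

I. Rival and N. Zaguia. Antichain cutsets. *Order*, 1:235–247, 1985.

H. Tanaka, D. Kunin, D. L. K. Yamins, and S. Ganguli. Pruning neural networks without any data by iteratively conserving synaptic flow. In *NeurIPS*, 2020. arXiv:2006.05467.

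B. D. H. Tellegen. A general network theorem, with applications. *Philips Research Reports*, 7:259–269, 1952.
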